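# A Short Proof of Near-Minimax-Optimal Regret for Reinforcement Learning with CVaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit CVaR-UCBVI, the algorithm of Wang, Kallus and Sun (2023) for maximizing Conditional Value at Risk at level $\tau$ in a tabular MDP with $S$ states, $A$ actions and horizon $H$. We give a short, self-contained proof that, with the Bernstein bonus, its regret over $K$ episodes is $\widetilde O(\sqrt{SAK/\tau}+S^2AH/\tau)$. The algorithm is unchanged, down to the constants in its bonus, and returns need not be continuous. The bound implies both Bernstein-bonus theorems of that paper and their later strengthening by Chen (2026), and it removes their $K^{1/4}$ term. The proof bounds an episode's total Bellman residual by half of itself plus terms that are easy to sum.

## 1 Introduction

A reinforcement learning (RL) agent with a high mean return may still fail badly in a small fraction of its episodes. Conditional Value at Risk (CVaR) scores the agent on those episodes. For a return $X\in[0,1]$ and a level $\tau\in(0,1]$, it is the mean of the lowest $\tau$-fraction of outcomes (Rockafellar and Uryasev, 2000):
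$$
\mathrm{CVaR}_\tau(X)=\max_{b\in[0,1]}\big\{b-\tau^{-1}\mathbb E(b-X)^+\big\}. \tag{1}
$$

The main result of Wang et al. (2023) is a regret bound for their algorithm CVaR-UCBVI with a Bernstein bonus. With $L=\log(HSAK/\delta)$ and $\xi\in\widetilde O(SAHK^{1/4}+S^2AH)$, their Theorems 5.3 and 5.5 bound the regret, with probability $1-\delta$, by
$$
10e\,\tau^{-1}\sqrt{SAK}\,L+\tau^{-1}\xi
\qquad\text{and}\qquad
12e\sqrt{SAK/\tau}\,L+\tau^{-1}p_{\min}^{-1/2}\xi. \tag{2}
$$
The second bound assumes that returns have a density of at least $p_{\min}$ on $[0,1]$. Its leading term matches their lower bound up to logarithms.

In this paper, we prove a single bound that implies both (Theorem 1). The original analysis splits the bonus into pieces, sums each piece over all episodes, and moves between sampled and expected trajectories with six Azuma inequalities. It also needs two simulation lemmas, a sequential law of total variance, a preliminary bound of order $\sqrt{SAHK}$, and a strong concavity argument.

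We instead stay inside one episode and track one number, the expected sum $D$ of the Bellman residuals of the algorithm's estimates. Telescoping shows that $D$ controls the regret, the width of the confidence band and the total variance. A one-step estimate bounds $D$ in terms of the last two, which gives a linear inequality for $D$. Only a sum of truncated inverse counts remains to be added over episodes.

### 1.1 Related Literature

**Regret bounds for CVaR RL:** The first bounds are due to Bastani et al. (2022). Wang et al. (2023) obtained (2), and Wang et al. (2025) derived the $\tau^{-1/2}$ rate from a second-order RL oracle, again under a density assumption. The closest work is Chen (2026), who removed that assumption and obtained
$$
25L\sqrt{SAK/\tau}+\tau^{-1}\big(300\,SAHK^{1/4}L^2+400\,S^2AHL^3\big).
$$
Chen observed that the estimated shortfall at the selected budget is at most $\tau$, so the true shortfall has second moment at most $\tau$ plus the estimation error. We use this observation in (6) and (12). Chen also closes a self-bounding inequality with it for an abstract oracle. For CVaR-UCBVI, it replaces the strong concavity step, and the rest of the original analysis is imported. That remaining part is what we replace.

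**Analyses of risk-neutral UCBVI:** Splitting the transition error around $V^\star$ goes back to Azar et al. (2017), and the bonus follows Zanette and Brunskill (2019). Zhang et al. (2021) derive optimism from monotonicity and sum variances by telescoping squared values. Lee and Oh (2025), for a different algorithm, use a fixed parameter to separate variances from inverse counts, and allow optimism to hold only approximately. We borrow all of these devices.

**Concentration and change of measure:** Lemma 2 is a monotone form of the empirical Bernstein bounds obtained from betting martingales (Waudby-Smith and Ramdas, 2024; Orabona and Jun, 2024). Inequality (9) is a standard Hellinger change of measure; compare Foster et al. (2021, Lemma A.11).

## 2 Problem Setup

We use the model of Wang et al. (2023). The MDP has a state set $\mathcal S$ of size $S$, $A$ actions, horizon $H$ and initial state $s_1$. Action $a$ in state $s$ produces a reward $r\sim R(s,a)$ in $[0,1]$ and, independently, a next state $s'\sim P^\star(s,a)$. The learner knows $R$ but not $P^\star$. The return $R(\pi)=\sum_{h=1}^H r_h$ of every history-dependent policy $\pi$ lies in $[0,1]$ almost surely. A learner playing $\pi^1,\dots,\pi^K$ incurs
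$$
\mathrm{Regret}_\tau(K)=\sum_{k=1}^K\big[\mathrm{CVaR}^\star_\tau-\mathrm{CVaR}_\tau(R(\pi^k))\big],
\qquad \mathrm{CVaR}^\star_\tau=\sup_\pi\mathrm{CVaR}_\tau(R(\pi)).
$$

**Notation:** Throughout, $L=\log(HSAK/\delta)$, and $\mathbb E_k$ is expectation given the first $k-1$ episodes. The number of transitions from $(s,a)$ to $s'$ in those episodes is $N_k(s,a,s')$. We put $N_k(s,a)=1\vee\sum_{s'}N_k(s,a,s')$ and $\widehat P_k(s'\mid s,a)=N_k(s,a,s')/N_k(s,a)$. At an unvisited pair, $\widehat P_k(s,a)$ and all variances under it are zero.

## 3 Risk-Sensitive RL with the Bernstein Bonus

### 3.1 The Augmented MDP

Following Bäuerle and Ott (2011), we attach a budget to the state. The augmented state is $x_h=(s_h,b_h)$, where $b_1\in[0,1]$ and $b_{h+1}=b_h-r_h$, so budgets range over $(-\infty,1]$. For a triple $(s,b,a)$ and a bounded measurable function $g$ of the augmented state, write
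$$
\bar g(s')=\mathbb E_{r\sim R(s,a)}\,g(s',b-r),\qquad Pg=P^\star(s,a)^\top\bar g,\qquad \widehat Pg=\widehat P_k(s,a)^\top\bar g.
$$
Also let $\|g\|_P=\sqrt{P(g^2)}$ and $\|g\|_{\widehat P}=\sqrt{\widehat P(g^2)}$. We suppress $(s,b,a)$ and $k$ when they are clear.

Define $V^\star_{H+1}(s,b)=b^+$ and $V^\star_h(s,b)=\min_aPV^\star_{h+1}$. By induction, $V_h^\star$ takes values in $[0,1]$, is $1$-Lipschitz in $b$, and vanishes for $b\le0$. Under any policy $\pi$, the sequence $V_h^\star(x_h)$ is a submartingale ending at $(b_1-R(\pi))^+$. Hence (1) gives
$$
\mathrm{CVaR}^\star_\tau\le\sup_{b\in[0,1]}\big\{b-\tau^{-1}V_1^\star(s_1,b)\big\}. \tag{3}
$$

### 3.2 CVaR-UCBVI

We recall Algorithm 2 of Wang et al. (2023) with its Bernstein bonus. In episode $k$, put
$$
\varepsilon=\frac{L}{N_k(s,a)},\qquad \mathrm{rad}(g)=\sqrt{2\varepsilon\,\mathrm{Var}_{\widehat P_k(s,a)}(\bar g)}+\varepsilon .
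$$

1. Set $V^\downarrow_{H+1}(s,b)=V^\uparrow_{H+1}(s,b)=b^+$. Write $W_h=V_h^\uparrow-V_h^\downarrow$.
2. For $h=H,\dots,1$, define
$$
\mathrm{Bon}_h=\mathrm{rad}(V^\downarrow_{h+1})+\sqrt{2\varepsilon}\,\|W_{h+1}\|_{\widehat P},\qquad
\widehat\rho_h(s,b)\in\arg\min_a\big\{\widehat PV^\downarrow_{h+1}-\mathrm{Bon}_h\big\},
$$
and, at the action $a=\widehat\rho_h(s,b)$,
$$
V_h^\downarrow(s,b)=\max\{\widehat PV^\downarrow_{h+1}-\mathrm{Bon}_h,\,0\},\qquad
V_h^\uparrow(s,b)=\min\{\widehat PV^\uparrow_{h+1}+\mathrm{Bon}_h,\,1\}.
$$
3. Choose $\widehat b_k\in\arg\max_{b\in[0,1]}\{b-\tau^{-1}V_1^\downarrow(s_1,b)\}$. The policy $\pi^k$ follows $\widehat\rho$ from $x_1=(s_1,\widehat b_k)$.

As in the earlier papers, the maximizer in step 3 is taken to exist, and ties are broken measurably.

Three facts hold for any data. Backward induction gives
$$
0\le V_h^\downarrow\le V_h^\uparrow\le1,\qquad V_h^\downarrow(s,b)=0\ \text{ for }b\le0. \tag{4}
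$$
At the chosen action, clipping only moves an estimate toward its empirical backup, so
$$
|g_h-\widehat Pg_{h+1}|\le\mathrm{Bon}_h\qquad\text{for }g\in\{V^\downarrow,V^\uparrow\}. \tag{5}
$$
Finally, comparing $\widehat b_k$ with the budget $0$ in step 3 gives Chen's inequality
$$
V_1^\downarrow(s_1,\widehat b_k)\le\tau\widehat b_k\le\tau. \tag{6}
$$

### 3.3 The Regret Bound

**Theorem 1.** *For any $\tau\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$, CVaR-UCBVI with the Bernstein bonus satisfies*
$$
\mathrm{Regret}_\tau(K)\le 8L\sqrt{SAK/\tau}+400\,\tau^{-1}S^2AHL^2 .
$$

*Proof sketch (full proof in Appendices B and C).* Fix an episode, and let $Y=(\widehat b_k-\sum_hr_h)^+$ be its shortfall. Let $d_h$ be the larger of the two residuals $|g_h-Pg_{h+1}|$ for $g\in\{V^\downarrow,V^\uparrow\}$, and let $D=\mathbb E_k\sum_hd_h$. Both estimates end at $Y$, so their means stay within $D$ of $\mathbb E_kY$. Thus $\mathbb E_kW_h\le2D$, and the episode's regret is essentially at most $D/\tau$. The one-step variances $\sigma_h^2$ of $V^\star$ telescope in expectation to at most $\mathbb E_kY\le\tau+D$.

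In the other direction, for a parameter $\lambda\le1/4$ and up to a small rounding error,
$$
d_h\le\lambda\sigma_h^2+\frac{PW_{h+1}}{8H}+\min\Big\{1,\frac{2L/\lambda+74HSL}{N_k(s,a)}\Big\}.
$$
After summing over $h$, the first two terms contribute at most $\lambda\tau+D/2$. We absorb $D/2$, sum the last term over episodes, and choose $\lambda$. ∎

Since $\tau\le1$ and $p_{\min}\le1$, Theorem 1 implies both bounds in (2). It also implies Chen's bound. The $K^{1/4}$ term in those results comes from inserting the preliminary $\sqrt{SAHK}$ bound under a square root, a step that no longer occurs.

**Remark on constants:** Two points need care if the theorem is to hold for the bonus exactly as defined. First, a plain union bound over all counts and a fine net of budgets requires a larger logarithm than $L$. Lemma 2 holds for all counts at once, and its monotone form lets us use a coarse net. Second, counts are frozen during an episode, so the first episode alone contributes $H$ to $\sum_{k,h}1/N_k$. Truncating at $1$ keeps this effect out of the leading term.

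## 4 Concluding Remarks

The regret bound for CVaR-UCBVI reduces to one inequality per episode. The leading term of Theorem 1 dominates once $K\gtrsim S^3AH^2/\tau$, up to logarithms, whereas the earlier bounds also require $K\gtrsim S^2A^2H^4/\tau^2$. We have not revisited the lower bounds, the bandit algorithm or the discretization in Wang et al. (2023). The optimal size of the additive term remains a question for future work.

## References

- Azar, M. G., Osband, I., and Munos, R. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
- Bastani, O., Ma, Y. J., Shen, E., and Xu, W. Regret bounds for risk-sensitive reinforcement learning. *NeurIPS*, 2022.
- Bäuerle, N. and Ott, J. Markov decision processes with average-value-at-risk criteria. *Math. Methods Oper. Res.*, 74:361–379, 2011.
- Chen, Y. Continuity-free near-minimax leading-order regret for CVaR-UCBVI. arXiv:2608.28960, 2026.
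- Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- Lee, H. and Oh, M. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025.
- Okamoto, M. Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.*, 10:29–35, 1959.
- Orabona, F. and Jun, K.-S. Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Trans. Inf. Theory*, 70, 2024.
- Rockafellar, R. T. and Uryasev, S. Optimization of conditional value-at-risk. *Journal of Risk*, 2:21–42, 2000.
- Ville, J. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
- Wang, K., Kallus, N., and Sun, W. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. *ICML*, 2023. arXiv:2302.03201.
- Wang, K., Liang, D., Kallus, N., and Sun, W. A reductions approach to risk-sensitive reinforcement learning with optimized certainty equivalents. 2025. arXiv:2403.06323.
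- Waudby-Smith, I. and Ramdas, A. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B*, 86, 2024.
- Zanette, A. and Brunskill, E. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. *ICML*, 2019.
- Zhang, Z., Ji, X., and Du, S. S. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.

# Appendices

## A Notations

| Symbol | Definition | Role |
|---|---|---|
| $\lambda$ | $2L\sqrt{SA/(\tau K)}$ | weight on the variance |
| $\eta$ | $25L^2/K$ | mesh of the budget net |
| $M$ | $2L/\lambda+74HSL$ | weight on the inverse count |
| $Z_k$ | $\sum_{h=1}^H\min\{1,M/N_k(s_{h,k},a_{h,k})\}$ | truncated inverse counts along episode $k$ |

These quantities appear only in the analysis.

## B Concentration Lemmas

We use two classical tail bounds.

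- **Ville (1939).** A nonnegative martingale $G_n$ with $G_0=1$ satisfies $\Pr(\sup_nG_n\ge t)\le1/t$ for $t>0$.
- **Okamoto (1959).** The mean $q_n$ of $n$ independent Bernoulli$(q)$ variables satisfies $\Pr(|\sqrt{q_n}-\sqrt q|>t)\le2e^{-nt^2}$ for $t>0$. This is Chernoff's bound combined with $\mathrm{kl}(x,q)\ge(\sqrt x-\sqrt q)^2$.

**Lemma 2 (Monotone empirical Bernstein).** *Let $L\ge3$ and fix $f:\mathcal S\to[0,1]$. Let $z_1,z_2,\dots$ be i.i.d. with law $p$ on $\mathcal S$, and let $p_n$ be the empirical law of the first $n$. With probability at least $1-6L^2e^{-L}$, for all $1\le n\le e^L$, all $c\ge e^{-L}$ and all $g:\mathcal S\to[0,1]$ with $g\le f+c$,*
$$
p_n^\top g\le p^\top f+c+\sqrt{2\,\mathrm{Var}_{p_n}(g)L/n}+L/n .
$$

*Proof.* Let $\mu=p^\top f$. For $\theta\ge0$ with $\theta\mu<1$, the product $G_n(\theta)=\prod_{i\le n}\big(1+\theta(f(z_i)-\mu)\big)$ is a positive martingale starting at $1$.

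Suppose the claim fails at $(n,c,g)$. With $\varepsilon=L/n$ and $v=\mathrm{Var}_{p_n}(g)$, this means
$$
\Delta:=p_n^\top g-\mu-c>\varepsilon+\sqrt{2\varepsilon v}=\inf_{0<\alpha<1}\Big\{\frac\varepsilon\alpha+\frac{\alpha v}{2(1-\alpha)}\Big\}.
$$
Choose $\alpha$ for which the expression in braces is less than $\Delta$, and put $\theta=\alpha/(1-\alpha\Delta)$. Then $1/\theta>1-\Delta\ge\mu+c$, so $\theta\mu<1$ and $\theta<e^L$. Moreover,
$$
1+\theta(f-\mu)\ \ge\ 1+\theta(g-c-\mu)=\frac{1+\alpha(g-p_n^\top g)}{1-\alpha\Delta}.
$$
Take logarithms and average over the sample. Since $\log(1+y)\ge y-y^2/(2(1-\alpha))$ for $|y|\le\alpha$,
$$
\frac1n\log G_n(\theta)\ge\alpha\Delta-\frac{\alpha^2v}{2(1-\alpha)}>\varepsilon .
$$
Thus $L<\log G_n(\theta)\le n\theta$, which also shows $\theta>e^{-L}$.

Round $\theta$ down to the nearest point $\theta'$ of the fixed grid $\{e^{-L+j/L}:j=0,\dots,\lfloor2L^2\rfloor\}$. The function $\log G_n$ is concave and vanishes at $0$, so $\log G_n(\theta')\ge e^{-1/L}L\ge L-1$. By Ville's inequality, the probability that this happens for some $n$ and some grid point with $\theta'\mu<1$ is at most $(2L^2+1)e^{1-L}\le6L^2e^{-L}$. ∎

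## C Proofs for CVaR-UCBVI

The regret is at most $K$, and it is zero if $A=1$. We may therefore assume that $A\ge2$ and that the bound in Theorem 1 is less than $K$. This gives $\lambda<1/4$ and $K>800L^2$. As $L\ge\log(2K)$, it follows that $K>380$ and $L>6$.

### C.1 The good event

**Lemma 3.** *With probability at least $1-\delta$, the following statements hold together.*

*(a) For all $k,h,s,b,a$, all $c\ge0$ and all $[0,1]$-valued $g$,*
$$
\begin{aligned}
g\le V^\star_{h+1}+c\ &\Longrightarrow\ \widehat Pg-\mathrm{rad}(g)\le PV^\star_{h+1}+c+\eta,\\
g\ge V^\star_{h+1}-c\ &\Longrightarrow\ \widehat Pg+\mathrm{rad}(g)\ge PV^\star_{h+1}-c-\eta.
\end{aligned}
$$

*(b) For all $k$ and all previously visited $(s,a)$, $\ \big\|\sqrt{\widehat P_k(s,a)}-\sqrt{P^\star(s,a)}\big\|_2^2\le2S\varepsilon$.*

*(c) $\sum_k\mathbb E_kZ_k\le2\sum_kZ_k+2HL$.*

*Proof.* As in the tape construction used by Wang et al. (2023), draw in advance an i.i.d. sequence of next states for each pair $(s,a)$. At a visited pair, $\widehat P_k(s,a)$ is the empirical law of the first $N_k(s,a)\le HK\le e^L$ terms.

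(a) At an unvisited pair, $\widehat Pg=0$ and $\mathrm{rad}(g)=L\ge1$, so both conclusions hold. For visited pairs, divide $[0,1]$ into $m=\lceil1/\eta\rceil\le K/(24L^2)$ equal intervals. For each $(s,a,h)$ and each midpoint $b'$, apply Lemma 2 to $f=\mathbb E_{r\sim R(s,a)}V^\star_{h+1}(\cdot,b'-r)$ and to $1-f$. The total failure probability is at most $2SAHm\cdot6L^2e^{-L}\le\delta/2$.

Given any budget $b$, take the midpoint nearest to $b^+$. Its function $f$ is uniformly within $\eta/2$ of $\bar V^\star_{h+1}$. So $g\le V^\star_{h+1}+c$ implies $\bar g\le f+c+\eta/2$. Since $\eta/2\ge e^{-L}$, Lemma 2 gives
$$
\widehat Pg-\mathrm{rad}(g)\le P^\star(s,a)^\top f+c+\eta/2\le PV^\star_{h+1}+c+\eta .
$$
The same argument with $1-\bar g$ and $1-f$ proves the second implication.

(b) Apply Okamoto's inequality with $t^2=2L/n$ to each $(s,a,s')$ and each $n\le HK$. The total failure probability is at most $2S^2AHKe^{-2L}\le\delta/4$.

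(c) Since $Z_k\in[0,H]$ and $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb E_ke^{-Z_k/H}\le e^{-\mathbb E_kZ_k/(2H)}$. Hence $\exp\big(\sum_k(\mathbb E_kZ_k-2Z_k)/(2H)\big)$ has mean at most $1$. By Markov's inequality, (c) fails with probability at most $e^{-L}\le\delta/4$. ∎

### C.2 Bounding the regret of one episode

Fix $k$ and a history of the first $k-1$ episodes for which (a) and (b) hold at episode $k$. Both statements depend only on that history, so fixing it does not bias the trajectory of episode $k$.

**Lemma 4 (Bracketing).** *For all $h\le H+1$, $\ V_h^\downarrow-H\eta\le V_h^\star\le V_h^\uparrow+H\eta$.*

*Proof.* We prove the claim with $c_h=(H+1-h)\eta$ in place of $H\eta$, by backward induction. It is an equality at $h=H+1$. By definition, $\mathrm{Bon}_h\ge\mathrm{rad}(V^\downarrow_{h+1})$. By the triangle inequality for standard deviations and Jensen's inequality, also $\mathrm{Bon}_h\ge\mathrm{rad}(V^\uparrow_{h+1})$. Thus (a) with $c=c_{h+1}$ gives, for every action,
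$$
\widehat PV^\downarrow_{h+1}-\mathrm{Bon}_h-c_h\ \le\ PV^\star_{h+1}\ \le\ \widehat PV^\uparrow_{h+1}+\mathrm{Bon}_h+c_h .
$$
Minimize the left inequality over $a$, and use the right one at $a=\widehat\rho_h(s,b)$. Clipping preserves both conclusions because $V_h^\star\in[0,1]$. ∎

At an augmented state $(s,b)$ with action $a=\widehat\rho_h(s,b)$, define
$$
d_h=\max_{g\in\{V^\downarrow,V^\uparrow\}}|g_h-Pg_{h+1}|,\qquad \sigma_h=\|V^\star_{h+1}-PV^\star_{h+1}\|_P. \tag{7}
$$

**Lemma 5 (One step).** *For all $h\le H$ and all $(s,b)$,*
$$
d_h\le\lambda\sigma_h^2+\frac{PW_{h+1}}{8H}+2\eta+\min\Big\{1,\frac M{N_k(s,a)}\Big\}. \tag{8}
$$

*Proof.* Since $d_h\le1$, we may assume $N_k(s,a)>M$, so the pair has been visited. Let $\gamma=\sqrt{2S\varepsilon}$. For any function $f$ of the augmented state with $|f|\le1$,
$$
\|f\|_{\widehat P}\le\|f\|_P+\gamma,\qquad |(\widehat P-P)f|\le2\gamma\|f\|_P+\gamma^2. \tag{9}
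$$
To see this, write $p=P^\star(s,a)$ and $\sqrt{\widehat P_k(s,a)}=\sqrt p+u$, so that $\|u\|_2\le\gamma$ by (b). Put $F(s')=(\mathbb E_rf(s',b-r)^2)^{1/2}\le1$. The first bound is the triangle inequality for $\|F\sqrt p+Fu\|_2$. The second follows from $|(\widehat P-P)f|\le\sum_{s'}(2|u|\sqrt p+u^2)F$ and Cauchy–Schwarz.

Drop the subscript $h+1$. A variance is at most the second moment about any constant. So Jensen's inequality and (9) give, for every $[0,1]$-valued $g$,
$$
\mathrm{rad}(g)\le\sqrt{2\varepsilon}\,\|g-PV^\star\|_{\widehat P}+\varepsilon
\le\sqrt{2\varepsilon}\,\sigma_h+\gamma\|g-V^\star\|_P+\tfrac32\gamma^2. \tag{10}
$$

Now let $g\in\{V^\downarrow,V^\uparrow\}$ and $\omega=\sqrt{PW+H\eta}$. By (4) and Lemma 4, both $W$ and $|g-V^\star|$ lie between $0$ and $\min\{1,W+H\eta\}$. Hence $\|W\|_P\le\omega$ and $\|g-V^\star\|_P\le\omega$. From (9), (10) and, in the middle line, (a) with $c=0$,
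$$
\begin{aligned}
\mathrm{Bon}_h&\le\sqrt{2\varepsilon}\,\sigma_h+2\gamma\omega+\tfrac52\gamma^2,\\
|(\widehat P-P)V^\star|\le\mathrm{rad}(V^\star)+\eta&\le\sqrt{2\varepsilon}\,\sigma_h+\tfrac32\gamma^2+\eta,\\
|(\widehat P-P)(g-V^\star)|&\le2\gamma\omega+\gamma^2 .
\end{aligned}
$$
By (5), $d_h$ is at most the sum of these three bounds. The AM–GM inequality then gives
$$
d_h\le2\sqrt{2\varepsilon}\,\sigma_h+4\gamma\omega+5\gamma^2+\eta
\le\lambda\sigma_h^2+\frac{\omega^2}{8H}+\eta+\frac{2\varepsilon}\lambda+(32H+5)\gamma^2 .
$$
The last two terms total at most $M/N_k(s,a)$, and $\omega^2/(8H)=PW/(8H)+\eta/8$. ∎

**Lemma 6 (One episode).** $\ \mathrm{CVaR}^\star_\tau-\mathrm{CVaR}_\tau(R(\pi^k))\le2\lambda+\tau^{-1}(5H\eta+2\,\mathbb E_kZ_k)$.

*Proof.* Let $x_1,\dots,x_{H+1}$ be the trajectory of episode $k$. Put $Y=b_{H+1}^+\in[0,1]$ and $D=\mathbb E_k\sum_{h=1}^Hd_h(x_h)$. Both estimates equal $Y$ at step $H+1$. Telescoping therefore gives $|\mathbb E_kg_h(x_h)-\mathbb E_kY|\le D$ for every $h$ and each $g\in\{V^\downarrow,V^\uparrow\}$. In particular,
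$$
\mathbb E_kW_h(x_h)\le2D,\qquad \mathbb E_kY\le V_1^\downarrow(x_1)+D. \tag{11}
$$
Since $0\le V_h^\star\le PV^\star_{h+1}$, we have $\sigma_h^2\le P\big((V^\star_{h+1})^2\big)-(V_h^\star)^2$. This also telescopes. With (11) and (6), it gives
$$
\mathbb E_k\sum_{h=1}^H\sigma_h^2(x_h)\le\mathbb E_kY^2\le\mathbb E_kY\le\tau+D. \tag{12}
$$
Sum (8) along the trajectory and take expectations:
$$
D\le\lambda(\tau+D)+D/4+2H\eta+\mathbb E_kZ_k .
$$
As $\lambda\le1/4$, we conclude that $D\le2\lambda\tau+4H\eta+2\,\mathbb E_kZ_k$.

By (3), Lemma 4 and the choice of $\widehat b_k$, we have $\mathrm{CVaR}^\star_\tau\le\widehat b_k-\tau^{-1}(V_1^\downarrow(x_1)-H\eta)$. By (1), $\mathrm{CVaR}_\tau(R(\pi^k))\ge\widehat b_k-\tau^{-1}\mathbb E_kY$. By (11), the difference is at most $\tau^{-1}(D+H\eta)$. ∎

### C.3 Summing over episodes

*Proof of Theorem 1.* If the $j$-th visit to $(s,a)$ occurs in episode $k$, then $N_k(s,a)\ge j-H$. Charging $1$ for each of the first $H+1$ visits to a pair gives
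$$
\sum_kZ_k\le SA\Big(H+1+\sum_{i=2}^{HK}\frac Mi\Big)\le SA(2H+ML).
$$
On the event of Lemma 3, sum Lemma 6 over $k$ and apply (c):
$$
\begin{aligned}
\mathrm{Regret}_\tau(K)&\le2\lambda K+\tau^{-1}\big(5HK\eta+4SA(2H+ML)+4HL\big)\\
&=2\lambda K+\frac{8SAL^2}{\lambda\tau}+\tau^{-1}\big(296\,S^2AHL^2+125\,HL^2+8SAH+4HL\big).
\end{aligned}
$$
Each of the first two terms equals $4L\sqrt{SAK/\tau}$. Since $A\ge2$ and $L\ge1$, the last term is at most $400\,\tau^{-1}S^2AHL^2$. ∎
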